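# Valid Without Expansion: A Short Proof of Error Control for LLM Certification with Imperfect Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng et al. (2026) certify the failure rate of a large language model (LLM) with a test that relies on an imperfect judge, calibrated on a small human-labelled sample. Their main theorem bounds the Type-I error by the nominal level plus a term of order $n^{-1/2}$ for each of three sample sizes. We give a short proof that needs no Taylor expansion and no moment calculation for the random threshold. The triangle inequality traps the centred decision statistic between two sums of three independent variables. Each variable is a centred binomial proportion whose positive and negative parts have been slightly rescaled, so the normal approximation of a single binomial law finishes the proof. The argument gives explicit constants, allows arbitrary ratios between the sample sizes, and also proves the companion Type-II theorem.

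## 1 Introduction

LLM judges make it cheap to label a model's responses, but a certificate based on their labels must account for their mistakes. The Noisy Hypothesis Test (Noisy HT) of Feng et al. (2026) estimates the judge's true and false positive rates and builds the uncertainty of these estimates into its critical threshold. The main guarantee, their Theorem 5.1, is

$$P_e^{(I)}\le \zeta+\mathcal O\big(n_J^{-1/2}+n_1^{-1/2}+n_0^{-1/2}\big). \tag{1}$$

Here $\zeta$ is the nominal level, $n_J$ counts judge-labelled responses, and $n_1,n_0$ count failures and successes in the calibration set.

With a known standard error, (1) would follow at once from the Berry–Esseen theorem. The difficulty is that the standard error is estimated. It is a nonlinear function of the same data that determine the centre of the threshold. Discarding an event on which this estimate is poor does not directly give (1), because the usual exponential tail bounds cost a logarithmic factor. Feng et al. expand the estimate instead, and track the remainders. This raises a question: *can the full rate be obtained without expanding the standard error at all?*

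It can. The estimation error in the centre of the threshold is a sum $A+B$ of two independent terms. We show that the error in the standard error is at most $\varepsilon(|A|+|B|)$, where the deterministic number $\varepsilon$ has the order of the remainder in (1). At worst, therefore, estimating the standard error replaces $A$ by $A\pm\delta|A|$ and $B$ by $B\pm\delta|B|$, with $\delta$ proportional to $\varepsilon$. The new terms are still independent. They are also still nearly Gaussian, since the map $x\mapsto x\pm\delta|x|$ only rescales each half-line.

**Contributions.**

1. **A short proof of validity.** We derive (1) from two lemmas of a few lines each and the Berry–Esseen bound for one binomial variable.
2. **Explicit constants.** The bound holds for all sample sizes and over the whole null hypothesis. It includes judges with true positive rate $1$ or false positive rate $0$.
3. **One argument for both errors.** The estimate is two-sided, so it also gives the Type-II formula of Feng et al. (their Theorem 5.2).

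## 2 Related Work

**Inference with imperfect labels.** Correcting a proportion for misclassification is classical (Rogan and Gladen, 1978). DiCiccio et al. (2021) study confidence intervals in the resulting three-binomial model and document erratic coverage of Wald intervals. Lee et al. (2025) and Chen et al. (2026) study corrected inference for LLM judges. *The test, its guarantees and the reduction to the null boundary are due to Feng et al. (2026). Our contribution is the proof of the normal approximation and the constants it yields.*

**The earlier proof.** The only previous proof of (1) that we know is in Appendix D.2 of Feng et al. It expands the estimated standard error into four linear terms and five second-order remainders. It then estimates the mean and variance of the resulting statistic and applies Berry–Esseen for non-identically distributed summands. That statistic still contains the nonlinear remainder, so a further argument is needed before it can be treated as an independent sum. *Our proof needs none of these steps. Its only limit theorem is the binomial bound that Feng et al. use for their judge-free baseline.*

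**Normal approximation of nonlinear statistics.** Chen and Shao (2007) obtain optimal rates for a linear statistic $W$ plus an error $\Delta$. They start by trapping the statistic between $W-|\Delta|$ and $W+|\Delta|$, and then prove a randomized concentration inequality by Stein's method. Pinelis and Molzon (2016) replace $|\Delta|$ by a convenient majorant, which is quadratic in their treatment of the delta method. Two other ingredients below are also standard: subadditivity of the Kolmogorov distance over independent sums (Zolotarev, 1997), and stability of a Gaussian law under a small change of scale (Petrov, 1995). *We borrow the trapping step, and choose a majorant that splits over the independent samples. No concentration inequality is then required.*

## 3 Certification Setting

Let $S_M,S_J\in\{0,1\}$ be the human and judge labels of a response, with $1$ meaning failure. Write $R_M=\mathbb E S_M$ and $R_J=\mathbb E S_J$. The judge's true and false positive rates are

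$$p=\mathbb P(S_J=1\mid S_M=1),\qquad q=\mathbb P(S_J=1\mid S_M=0),\qquad 0\le q<p\le1.$$

Fix a tolerance $\alpha\in(0,1)$ and a level $\zeta\in(0,1)$. Put $z=\Phi^{-1}(\zeta)$, where $\Phi$ is the standard normal distribution function. The null hypothesis is $\mathcal H_0:R_M\ge\alpha$. We write $P_e^{(I)}$ for the probability of rejecting it when it is true, and $P_e^{(II)}$ for the probability of retaining it when it is false.

The calibration set $\mathcal D_M$ contains $n_1\ge1$ failures and $n_0\ge1$ successes. The judge flags fractions $\hat p$ and $\hat q$ of them, respectively. It also flags a fraction $\hat R_J$ of an independent set $\mathcal D_J$ of $n_J\ge1$ responses. All probabilities are conditional on the calibration set in the sense of Feng et al. (Appendix D.2), namely that

$$n_1\hat p\sim\mathrm{Bin}(n_1,p),\qquad n_0\hat q\sim\mathrm{Bin}(n_0,q),\qquad n_J\hat R_J\sim\mathrm{Bin}(n_J,R_J)\quad\text{are independent.} \tag{2}$$

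Under i.i.d. sampling, (2) is the conditional law given the human labels in $\mathcal D_M$.

## 4 Noisy Hypothesis Testing: Procedure

### 4.1 Reformulation

Since $R_J=R_Mp+(1-R_M)q$ and $p>q$, the null hypothesis is equivalent to $R_J\ge\alpha'$, where

$$\alpha'=\alpha p+(1-\alpha)q\in(0,1).$$

This boundary is estimated by $\hat\alpha'=\alpha\hat p+(1-\alpha)\hat q$.

### 4.2 Judge-Based Testing

Put $s(x)=\sqrt{x(1-x)}$. It is useful to write the standard error as a Euclidean norm:

$$\mathrm{SE}(r,x,y)=\left\|\left(\frac{s(r)}{\sqrt{n_J}},\ \frac{\alpha\,s(x)}{\sqrt{n_1}},\ \frac{(1-\alpha)\,s(y)}{\sqrt{n_0}}\right)\right\|_2 .$$

Its estimated value, its value on the null boundary and its true value are

$$\hat\sigma=\mathrm{SE}(\hat\alpha',\hat p,\hat q),\qquad \sigma=\mathrm{SE}(\alpha',p,q),\qquad \tau=\mathrm{SE}(R_J,p,q).$$

Noisy HT (Algorithm 1 of Feng et al.) rejects $\mathcal H_0$ exactly when

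$$\hat R_J<\hat\alpha'+z\hat\sigma. \tag{3}$$

## 5 Noisy Hypothesis Testing: Guarantees

### 5.1 Type-I and Type-II Error Probabilities

Let $e(n,r)=1/\sqrt{nr(1-r)}$ for $0<r<1$, and let $e(n,0)=e(n,1)=0$. Define

$$\varepsilon=e(n_J,\alpha')+e(n_1,p)+e(n_0,q),\qquad \eta=e(n_J,R_J)+e(n_1,p)+e(n_0,q).$$

Both theorems below are proved in Appendix A.

**Theorem 5.1.** *For all sample sizes and every $R_M\ge\alpha$, the test (3) satisfies*

$$P_e^{(I)}\le\zeta+\big(|z|+\tfrac12\big)\,\varepsilon .$$

**Implication: Validity at the Full Rate.** This is (1), with a constant that depends only on $p,q,\alpha,\zeta$.

The dependence on the judge cannot be removed. Take $R_M=\alpha$, $q=0$ and $p=1-n_1^{-2}$, with $n_1\ge2$. With probability $p^{n_1}\ge1-1/n_1$ we have $(\hat p,\hat q)=(1,0)$. On this event, as $n_J\to\infty$, the threshold in (3) tends to $\alpha$, while $\hat R_J$ tends in probability to $\alpha p<\alpha$. Hence $\liminf_{n_J\to\infty}P_e^{(I)}\ge1-1/n_1$, whatever the value of $n_0$.

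**Theorem 5.2.** *For all sample sizes and every $R_M<\alpha$ with $\tau>0$, the test (3) satisfies*

$$\left|P_e^{(II)}-\left[1-\Phi\!\left(\frac{\alpha'-R_J+z\sigma}{\tau}\right)\right]\right|\le|z|\,\varepsilon+\tfrac12\,\eta .$$

**Implication: The Power Formula.** This is Theorem 5.2 of Feng et al. with an explicit remainder. The condition $\tau>0$ excludes only the case $(p,q,R_M)=(1,0,0)$, in which their formula has denominator zero.

### 5.2 Comparison with Other Tests

Feng et al. go on to compare the Gaussian term in Theorem 5.2 with the Gaussian terms of an oracle test and of a test using only human labels (their Theorems 5.3 and 5.4). Those are algebraic comparisons of approximations, and they apply unchanged here. We make no claim about the ordering of the exact Type-II errors, which can be much smaller than the additive remainders.

## 6 Conclusion

The estimated standard error in Noisy HT is controlled by the calibration errors $|A|$ and $|B|$ themselves, with a small coefficient. It can therefore be absorbed into the two calibration samples separately. This reduces both error guarantees to the normal approximation of a single binomial law.

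**Limitations.** Like (1), our bound allows the Type-I error to exceed $\zeta$ by a remainder. The constants are not optimized. For $\zeta=0.05$, $0<q<p<1$ and only $100$ calibration labels, the bound is numerically uninformative. The proof also relies on the independence in (2), so it does not cover a judge selected using the calibration set.

## Appendix A Proofs

### A.1 Preliminaries

Let $d(X,Y)=\sup_t|\mathbb P(X\le t)-\mathbb P(Y\le t)|$ be the Kolmogorov distance. Adding the same independent variable to $X$ and $Y$ cannot increase $d$, as one sees by conditioning on that variable. Replacing summands one at a time therefore gives, for two sums with independent terms,

$$d\Big(\sum_iX_i,\ \sum_iY_i\Big)\le\sum_i d(X_i,Y_i). \tag{4}$$

We quote one result, the Berry–Esseen theorem for a binomial law. If $n\hat r\sim\mathrm{Bin}(n,r)$ and $G\sim N(0,r(1-r)/n)$, then

$$d(\hat r-r,\ G)\le\tfrac12\,e(n,r). \tag{5}$$

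For $0<r<1$ this is the i.i.d. bound $C_0\beta/\sqrt n$, with standardized third absolute moment $\beta=(r^2+(1-r)^2)/s(r)\le1/s(r)$ and $C_0<\tfrac12$ (Korolev and Shevtsova, 2012). Any absolute constant would suffice for (1). For $r\in\{0,1\}$ both variables vanish, and we count the constant $0$ as a centred Gaussian.

By (2), the three sampling errors

$$A=\alpha(\hat p-p),\qquad B=(1-\alpha)(\hat q-q),\qquad C=R_J-\hat R_J$$

are independent. Each is a positive multiple of a centred binomial proportion; for $C$, the proportion is $1-\hat R_J$. So (5) applies to each of them.

### A.2 Two Lemmas

**Lemma A.1.** *Almost surely, $|\hat\sigma-\sigma|\le\varepsilon\,(|A|+|B|)$.*

*Proof.* For $x\in[0,1]$ and $r\in(0,1)$,

$$\frac{|s(x)-s(r)|}{\sqrt n}=\frac{|x-r|\,|1-x-r|}{\sqrt n\,\big(s(x)+s(r)\big)}\le e(n,r)\,|x-r|.$$

Apply this to the three coordinates in the definition of $\mathrm{SE}$. If $p$ or $q$ lies in $\{0,1\}$, its estimate is almost surely exact, and that coordinate contributes nothing. Since $\hat\alpha'-\alpha'=A+B$, the triangle inequality gives

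$$|\hat\sigma-\sigma|\le e(n_J,\alpha')\,|A+B|+e(n_1,p)\,|A|+e(n_0,q)\,|B|\le\varepsilon\,(|A|+|B|).\qquad\square$$

**Lemma A.2.** *For any random variable $X$, any centred Gaussian $G$ and any $\delta\in(-1,1)$,*

$$d(X+\delta|X|,\ G)\le d(X,G)+|\delta|/2 .$$

*Proof.* The map $h(x)=x+\delta|x|$ is an increasing bijection of $\mathbb R$, so $d(h(X),h(G))=d(X,G)$. It remains to show that $d(h(G),G)\le|\delta|/2$, which is trivial if $G=0$.

Otherwise, let $F$ be the distribution function of $G$, so that $d(h(G),G)=\sup_t|F(t)-F(h(t))|$. The numbers $t$ and $h(t)$ have the same sign. Their absolute values are, in some order, $u$ and $\lambda u$ with $1-|\delta|\le\lambda\le1$. By the symmetry of $G$ and the concavity of $F$ on $[0,\infty)$,

$$|F(t)-F(h(t))|=F(u)-F(\lambda u)\le(1-\lambda)\big(F(u)-F(0)\big)\le|\delta|/2.\qquad\square$$

### A.3 Proof of Theorems 5.1 and 5.2

Put $m=\alpha'-R_J+z\sigma$ and $\delta=|z|\varepsilon$. We show that, whenever $\tau>0$,

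$$\big|\mathbb P(\text{reject }\mathcal H_0)-\Phi(m/\tau)\big|\le\delta+\eta/2. \tag{6}$$

This is trivial for $\delta\ge1$, so assume $\delta<1$. By (3), the test retains $\mathcal H_0$ exactly when

$$A+B+C+z(\hat\sigma-\sigma)\le-m .$$

By Lemma A.1, the left side lies between $T_-$ and $T_+$, where

$$T_\pm=(A\pm\delta|A|)+(B\pm\delta|B|)+C .$$

Hence

$$\mathbb P(T_+\le-m)\le\mathbb P(\text{retain }\mathcal H_0)\le\mathbb P(T_-\le-m). \tag{7}$$

Each of $T_\pm$ is a sum of three independent terms. Let $G_A,G_B,G_C$ be independent centred Gaussians with the variances of $A,B,C$. Their sum is $N(0,\tau^2)$. Applying (4), then Lemma A.2, then (5), we obtain

$$d(T_\pm,\ G_A+G_B+G_C)\le d(A,G_A)+d(B,G_B)+d(C,G_C)+\delta\le\eta/2+\delta .$$

Both ends of (7) are thus within $\delta+\eta/2$ of $1-\Phi(m/\tau)$. This proves (6), and with it Theorem 5.2.

On the null boundary $R_J=\alpha'$ we have $\tau=\sigma>0$, $m/\tau=z$ and $\eta=\varepsilon$. There, (6) gives $P_e^{(I)}\le\zeta+(|z|+\tfrac12)\varepsilon$.

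For $R_J>\alpha'$, realize the labels in $\mathcal D_J$ as $\mathbf 1\{U_i\le R_J\}$, where the $U_i$ are i.i.d. uniform on $[0,1]$ and independent of $(\hat p,\hat q)$. Raising $R_J$ cannot decrease $\hat R_J$, and it leaves the threshold in (3) unchanged. The rejection probability is therefore at most its value on the boundary. This proves Theorem 5.1. $\square$
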